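# Parameter Sharing in Deep Soft Interference Cancellation: Sharp Generalization Limits for BPSK Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven detectors for Multiuser Multiple-Input Multiple-Output (MU-MIMO) systems, such as DeepSIC, refine soft symbol estimates by applying neural blocks for $L$ iterations. Yi et al. recently argued that sharing one block across users and iterations, as in their detector GNNSIC, makes the norm-based generalization bound independent of $L$. This paper shows that it does not, and determines the dependence on $L$ for binary signaling.

We consider ReLU blocks of any width, with bounded depth and bounded total path weight, in which the paths that carry soft symbols have weight at most $\beta$. Suppose there are at least as many antennas as training samples $T$. Then, with or without sharing, the worst-case Rademacher complexity equals the $L$-th iterate of the Curie–Weiss map $\mu\mapsto\tanh(\beta\mu+T^{-1/2})$, up to a factor independent of $L$, $T$ and the number of users. It is of order $T^{-1/2}$ for $\beta<1$, $\min\{LT^{-1/2},T^{-1/6}\}$ for $\beta=1$, and $\min\{\beta^LT^{-1/2},1\}$ for $\beta>1$. With the number of antennas unrestricted, data separable with margin $\gamma$ can be learned from a number of samples bounded in $L$ if and only if $\beta<\operatorname{artanh}(\gamma)/\gamma$. Finally, on every linear Gaussian channel with distinct user signatures, a GNNSIC of width ten with bounded weights can overfit a number of samples proportional to $L$.

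## I. Introduction

Soft Interference Cancellation (SIC) detects the symbols of several users by repeatedly updating each user's soft estimate from the estimates of the others [2]. DeepSIC [3] replaces every update by a trained Multi-Layer Perceptron (MLP), so that no channel model is needed. Training data are costly at a receiver, which makes it important to know how the required sample size grows with the number of iterations $L$.

Yi et al. [1] studied this question for a Network-of-MLPs. Their bound for DeepSIC is exponential in $L$. They also proposed GNNSIC, a Graph Neural Network (GNN) that uses one block for all users and iterations. By treating it as a network with a single outer layer, they obtained a bound that does not involve $L$, and they attributed the improvement to parameter sharing.

Two lines of work bear on this conclusion. The first gives *width-independent* bounds by peeling off one layer at a time. Representative works include Neyshabur et al. [4], Golowich et al. [5], Galanti et al. [6], and, for path weights, Barron and Klusowski [7]. These bounds contain a product of layer norms, which is unavoidable for homogeneous activations [5]. They use an activation only through properties such as its Lipschitz constant, and so do not see the saturation of the softmax that ends every SIC iteration.

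The second line *counts parameters*. Chen et al. [8] and Garg et al. [9] obtained upper bounds for recurrent networks and GNNs with different behavior for contractive, critical and expansive recurrences. These bounds grow with the width. Koiran and Sontag [10] and Fathollah Pour and Ashtiani [11] proved lower bounds linear in the sequence length, with unrestricted weights and adversarial inputs. Of particular relevance is the recent work of Liang and Chen [13], who found sharp approximation rates for looped ReLU networks of fixed size using digit extraction [12]. Grohs and Trödler [14] used amplification by iterates of $\tanh$ to study learning at finite precision. To our knowledge, no earlier result gives matching width-independent bounds for an iteration with softmax feedback, or decides whether sharing changes them.

This paper does so for Binary Phase-Shift Keying (BPSK), the modulation used in the experiments of [1]. The relevant quantity is the *loop gain* $\beta$, the total weight of the paths from the old soft symbols to a new one. The main contributions are as follows.

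- We determine the worst-case Rademacher complexity for all $L$, $T$ and $\beta$, up to a factor that depends only on the depth and total path weight of one block (Theorem 1). The upper bound allows all blocks to differ. The lower bound uses one shared block and $T$ antennas. At $\beta=1$ the complexity of deep detectors decays as $T^{-1/6}$.
- We determine, up to the square of the same factor, the minimax error of learning from data separable with margin $\gamma$, given enough antennas (Theorem 2). For $\beta<\operatorname{artanh}(\gamma)/\gamma$ the sample complexity is bounded in $L$. For $\beta>\operatorname{artanh}(\gamma)/\gamma$ every learning rule needs order $\beta^{2L}$ samples in the worst case. Sharing affects neither the threshold nor the exponent.
- We show that the dependence on $L$ persists on the linear Gaussian channel with a fixed number $N_r$ of antennas and distinct user signatures (Theorem 3). A GNNSIC of fixed size can overfit order $L$ samples, which refutes the depth-independent bound of [1]. With unrestricted width and $\beta$ above the threshold, it can overfit order $\beta^{2LN_r/(N_r+3)}$ samples.

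Section II reviews the detectors, and Section III defines the hypothesis classes. Section IV gives the generalization analysis, Section V a numerical illustration, and Section VI the conclusion. All proofs are in the Appendix.

## II. System Model, DeepSIC and GNNSIC

### A. System Model

There are $K\ge2$ users with symbols $s_i\in\{\pm1\}$ and a receiver with $N_r$ antennas. The linear Gaussian channel is

$$
\boldsymbol y=\boldsymbol H\boldsymbol s+\boldsymbol w,\qquad \boldsymbol H=[\boldsymbol h_1,\dots,\boldsymbol h_K],\qquad \boldsymbol w\sim\mathcal N(0,\sigma_w^2\boldsymbol I),\quad\sigma_w>0, \tag{1}
$$

with independent uniform symbols. As in [1], the generalization analysis allows any joint distribution $P$ of the observation and the symbols. Only Theorem 3 assumes (1).

The observation supplies node features $\boldsymbol x_i$ and edge features $\boldsymbol x_{ik}$. For DeepSIC, $\boldsymbol x_i=\boldsymbol y$. For GNNSIC, $\boldsymbol x_i=(\boldsymbol y,\boldsymbol h_i)$ and $\boldsymbol x_{ik}=(\boldsymbol y,\boldsymbol h_i,\boldsymbol h_k,\boldsymbol e_{ik})$, where we take the edge attribute $\boldsymbol e_{ik}$ to be part of the observation. Features may be multiplied by a fixed normalizing constant.

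### B. DeepSIC and GNNSIC

We represent a soft estimate $\hat{\boldsymbol p}_i$ by the soft symbol $q_i=\hat p_{i,1}-\hat p_{i,2}\in(-1,1)$. A softmax over two logits then becomes $\tanh$ of half their difference. Both detectors start from $q_i^{(0)}=0$ and have the form

$$
q_i^{(l)}=\tanh\Phi\Big(\boldsymbol x_i,\ q_i^{(l-1)},\ \frac{\boldsymbol q_{-i}^{(l-1)}}{\sqrt{K-1}},\ m_i^{(l)}\Big),\qquad
m_i^{(l)}=\frac1{K-1}\sum_{k\ne i}\tanh\Psi\big(\boldsymbol x_{ik},q_i^{(l-1)},q_k^{(l-1)}\big). \tag{2}
$$

Here $\boldsymbol q_{-i}=(q_k)_{k\neq i}$, and $\Phi,\Psi$ are ReLU networks. We call $(\Phi,\Psi)$ a *block*. The decision for user $i$ is the sign of $q_i^{(L)}$.

In DeepSIC, $\Phi$ is an MLP that reads only $\boldsymbol x_i$ and $\boldsymbol q_{-i}$, and it may differ for every pair $(i,l)$. GNNSIC [1, Alg. 1] has embedding, message and update MLPs $\mathrm E,\mathrm M,\mathrm U$, shared by all $(i,l)$. There $\Phi$ is $\mathrm U$ composed with $\mathrm E$ and does not read $\boldsymbol q_{-i}$, while $\Psi$ is $\mathrm M$ composed with two copies of $\mathrm E$.

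## III. Network-of-MLPs and Loop Gain

### A. Path Weights

Let $\sigma(u)=\max\{u,0\}$. A *ReLU network* with vector arguments $\boldsymbol z_0\equiv1,\boldsymbol z_1,\boldsymbol z_2,\dots$ is a finite directed acyclic graph of units. Unit $v$ computes

$$
\Phi_v=\sum_j\langle\boldsymbol w_{v,j},\boldsymbol z_j\rangle+\sum_{v'\to v}w_{v,v'}\,\sigma(\Phi_{v'}).
$$

The output $\Phi$ is the value of the last unit, and the depth is the number of units on a longest path. The constant argument carries the biases. The *path weight* from argument $j$ and the *total path weight* are defined by

$$
\pi_j(\Phi_v)=\|\boldsymbol w_{v,j}\|_2+\sum_{v'\to v}|w_{v,v'}|\,\pi_j(\Phi_{v'}),\qquad \pi(\Phi)=\sum_j\pi_j(\Phi).
$$

For an MLP, the path weight from an input is at most the product of the Frobenius norms of its weight matrices, by the Cauchy–Schwarz inequality.

Number the arguments of $\Phi$ and $\Psi$ from one, in the order in which they appear in (2). The *loop gain* of a block is

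$$
\pi_2(\Phi)+\pi_3(\Phi)+\pi_4(\Phi)\,g(\Psi),\qquad g(\Psi)=\pi_2(\Psi)+\pi_3(\Psi). \tag{3}
$$

### B. Hypothesis Classes

Fix $N\ge2$, $\rho\ge1$ and $\beta\ge0$. A block is *admissible* if $\Phi$ and $\Psi$ have depth at most $N$ and total path weight at most $\rho$, and its loop gain is at most $\beta$. Widths are unrestricted. We compare three classes.

- $\mathcal F$ contains all detectors (2) with a separate admissible block for each $(i,l)$.
- $\mathcal F_{\rm G}\subset\mathcal F$ contains the GNNSIC detectors.
- $\mathcal F_{\rm D}\subset\mathcal F$ contains the DeepSIC detectors in which all blocks are equal.

In the last two classes the numbers of layers are arbitrary but fixed, subject to the depth bound $N$. We assume that $\mathrm E$ and the DeepSIC block each have a hidden layer. Our constructions compute their nonlinearities in the first hidden layer and copy the resulting nonnegative values through later layers with unit weights. Copying does not change path weights.

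A sample $S$ of size $T$ is *normalized* if $\sum_t\|\boldsymbol x_{i,t}\|^2\le T$ and $\sum_t\|\boldsymbol x_{ik,t}\|^2\le T$ for all $i,k$. This plays the role of the input energy assumption of [1].

## IV. Generalization Analysis

Let $\xi_1,\dots,\xi_T$ be independent uniform signs, and write $\langle z\rangle_\xi=\frac1T\sum_t\xi_tz_t$ for a sequence of scalars or vectors.

**Definition 1 (Rademacher Complexity).** For a class $\mathcal H$ of detectors, let

$$
\mathcal R_S(\mathcal H)=\max_i\ \mathbb E_\xi\sup_{\mathcal H}\ \langle q_i^{(L)}\rangle_\xi,\qquad \mathcal R_T(\mathcal H)=\sup_{S\text{ normalized}}\mathcal R_S(\mathcal H).
$$

Let $\mathrm{err}_P=\frac1K\sum_iP(s_iq_i^{(L)}\le0)$ be the Symbol Error Rate (SER). Let $\mathrm{err}_S^\gamma$ be the fraction of the $KT$ training symbols with $s_iq_i^{(L)}\le\gamma$. Applying [16, Thm. 3.3] to the ramp loss averaged over users gives the standard margin bound.

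**Lemma 1.** *For $T$ i.i.d. samples and $\gamma>0$, with probability at least $1-\delta$ every detector in $\mathcal H$ satisfies*

$$
\mathrm{err}_P-\mathrm{err}^\gamma_S\le\frac2\gamma\mathcal R_S(\mathcal H)+3\sqrt{\frac{\log(2/\delta)}{2T}}.
$$

### A. Peeling and Contraction Lemmas

Any constant factor lost in one iteration would change the base of the exponential and move the threshold. We therefore need a peeling argument that charges the soft symbols exactly their path weight and loses only an additive term. The next lemma obtains this by attaching a cost to each argument. As in [5], the choice of signs at each layer is paid for by concentration.

**Lemma 2 (Peeling with Costs).** *Consider networks with at most five arguments, including the constant. For each $\omega$ in an index set, let $\boldsymbol z_{j,t}(\omega)$ be the value of argument $j$ on sample $t$, and let $c_j(\omega)\ge0$. Suppose that $\|\boldsymbol z_{j,t}(\omega)\|\le a_t$ with $\sum_ta_t^2\le2T$. Suppose also that, for some $\alpha\ge0$ and every $j$,*

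$$
\mathbb E_\xi\sup_\omega\big[\|\langle\boldsymbol z_j(\omega)\rangle_\xi\|-c_j(\omega)\big]\le\alpha .
$$

*Then, with $\Phi$ ranging over networks of depth at most $N$ with $\pi(\Phi)\le\rho$,*

$$
\mathbb E_\xi\sup_{\omega,\Phi}\Big[\langle\Phi(\boldsymbol z(\omega))\rangle_\xi-\sum_j\pi_j(\Phi)c_j(\omega)\Big]\le\rho\Big(\alpha+\frac{3N}{\sqrt T}\Big).
$$

*Proof.* See Appendix A.

The second lemma says that the softmax saturates the complexity of a class just as it saturates a single number.

**Lemma 3 (Saturating Contraction).** *Let $V\subset\mathbb R^T$ be nonempty, and let $a\ge0$. If $\mathbb E_\xi\sup_{v\in V}\langle v\rangle_\xi\le a$, then $\mathbb E_\xi\sup_{v\in V}\langle\tanh v\rangle_\xi\le\tanh a$.*

*Proof.* See Appendix B.

### B. Theoretical Analysis

For $\tau\ge0$, define

$$
\mu_0(\beta,\tau)=0,\qquad \mu_l(\beta,\tau)=\tanh\big(\beta\mu_{l-1}(\beta,\tau)+\tau\big). \tag{4}
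$$

This is the mean-field iteration of the Curie–Weiss model at inverse temperature $\beta$ with external field $\tau$ [15, Ch. 2]. We record the elementary properties that we need.

**Proposition 1.** *For $L\ge1$, the map $\tau\mapsto\mu_L(\beta,\tau)$ is concave and increases strictly from $0$ to $1$, and $\mu_L$ is nondecreasing in $L$. In the following, the upper bounds hold for all $\tau>0$ and the lower bounds for $0<\tau\le1$.*

1. *If $\beta<1$, then $\tau/2\le\mu_L\le\tau/(1-\beta)$.*
2. *If $\beta=1$, then $\frac12\min\{L\tau,\tau^{1/3}\}\le\mu_L\le\min\{L\tau,(3\tau)^{1/3}\}$.*
3. *If $\beta>1$ and $0<\gamma<\tanh(\beta\gamma)$, then $\min\{\gamma,c\beta^L\tau\}\le\mu_L\le\beta^L\tau/(\beta-1)$ for some $c=c(\beta,\gamma)>0$.*

*Proof.* See Appendix C.

**Theorem 1.** *Let $\kappa=11N\rho^2$. For all $K,L,T$ and $N_r$,*

$$
\mathcal R_T(\mathcal F)\le\mu_L(\beta,\kappa T^{-1/2})\le\kappa\,\mu_L(\beta,T^{-1/2}).
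$$

*If $\rho\ge3(\beta+1)$ and $N_r\ge T$, then also*

$$
\min\{\mathcal R_T(\mathcal F_{\rm G}),\ \mathcal R_T(\mathcal F_{\rm D})\}\ge\mu_L(\beta,T^{-1/2}).
$$

*Proof.* See Appendix D.

Under these conditions, replacing $KL$ independent blocks by one shared block reduces the worst-case complexity by at most the factor $\kappa$. Proposition 1 gives the rates.

**Corollary 1.** *Let $\rho\ge3(\beta+1)$ and $N_r\ge T$. For each $\mathcal H\in\{\mathcal F,\mathcal F_{\rm G},\mathcal F_{\rm D}\}$, with constants depending only on $\beta,\rho,N$,*

$$
\mathcal R_T(\mathcal H)\asymp
\begin{cases}
T^{-1/2}, & \beta<1,\\
\min\{L\,T^{-1/2},\ T^{-1/6}\}, & \beta=1,\\
\min\{\beta^L\,T^{-1/2},\ 1\}, & \beta>1.
\end{cases}
$$

The exponent $1/6$ is half the critical exponent $1/3$ of the Curie–Weiss model.

A large Rademacher complexity does not by itself rule out learning. However, the first inequality of Theorem 1 has no constant outside $\mu_L$, and this lets us find exactly which margins can be learned at every depth.

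Fix $\gamma\in(0,1)$. Let $\tau_L$ solve $\mu_L(\beta,\tau_L)=\gamma$, and put $D_L=\tau_L^{-2}$. Let $\mathcal P_\gamma(\mathcal H)$ be the set of distributions whose feature vectors have norm at most one and for which some detector in $\mathcal H$ has $s_iq_i^{(L)}\ge\gamma$ for all $i$, almost surely. Let $\mathcal E_T(\mathcal H)$ be the infimum, over all learning rules using $T$ samples, of the worst expected SER over $\mathcal P_\gamma(\mathcal H)$. The rule need not output a member of $\mathcal H$.

**Theorem 2.** *For each $\mathcal H\in\{\mathcal F,\mathcal F_{\rm G},\mathcal F_{\rm D}\}$,*

$$
\frac1{24}\min\Big\{1,\frac{D_L}T\Big\}\le\mathcal E_T(\mathcal H)\le\frac{\kappa^2D_L}{T+1}.
$$

*The upper bound always holds. The lower bound holds if $\rho\ge3(\beta+1)$ and $2\le D_L\le N_r$. Moreover, as $L\to\infty$:*

1. *if $\beta<\operatorname{artanh}(\gamma)/\gamma$, then $D_L$ increases to $(\operatorname{artanh}\gamma-\beta\gamma)^{-2}$;*
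2. *if $\beta=\operatorname{artanh}(\gamma)/\gamma$, then $D_L\to\infty$;*
3. *if $\beta>\operatorname{artanh}(\gamma)/\gamma$, then $D_L\asymp\beta^{2L}$, with constants depending on $\beta,\gamma$.*

*Proof.* See Appendix E.

Thus, when $\rho\ge3(\beta+1)$ and $N_r$ is unrestricted, the sample size needed for a fixed SER below $1/24$ is bounded in $L$ exactly when $\beta<\operatorname{artanh}(\gamma)/\gamma$. A moderately expansive loop is harmless if the margin is large. At $\beta=1$ the limit of $D_L$ is about $9\gamma^{-6}$ for small $\gamma$, in place of the usual $\gamma^{-2}$.

### C. Overfitting on the Gaussian Channel

The lower bounds above use many antennas and distributions that are far from (1). We now fix the channel. We say that a detector *overfits* $S$ if $\mathrm{err}^\gamma_S\le\epsilon$ and $\mathrm{err}_P\ge\frac12-\epsilon$.

**Theorem 3.** *Fix a channel (1) whose columns $\boldsymbol h_i$ are pairwise distinct, and fix $\epsilon\in(0,\frac12)$. Let $S$ consist of $T\ge1$ i.i.d. samples. In each case below there is a constant $c>0$, independent of $L$ and $T$, for which the conclusion holds with probability at least $1-\epsilon$.*

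*(a) Let $0<\gamma<\frac12$ and $T\le cL$. Then $S$ is overfit by a GNNSIC with no biases, at most ten units per layer, and all weights at most $13$ in absolute value.*

*(b) Let $0<\gamma<\tanh(\beta\gamma)$, $\rho\ge3(\beta+1)$ and $T\le c\,\beta^{2LN_r/(N_r+3)}$. Then $S$ is overfit by a member of $\mathcal F_{\rm G}$.*

*Proof.* See Appendix F.

By Lemma 1 and Theorem 1, with high probability no member of $\mathcal F$ overfits a normalized sample once $T\ge C\beta^{2L}$, provided $\beta>1$ and $\epsilon<\frac14$. The exponent in (b) is therefore optimal up to the factor $N_r/(N_r+3)$.

**Comparison of the Generalization Bounds.**

*GNNSIC.* For fixed widths and norms and input energy $O(T)$, the bound in [1, Sec. V-C] is $\tilde O(T^{-1/2})$ uniformly in $L$. Theorem 3(a) with $T=\lfloor cL\rfloor\to\infty$ gives a gap of at least $\frac12-2\epsilon$ for one fixed architecture with bounded norms. That bound is therefore false for the detector of [1, Alg. 1]. The step that fails is the reduction to one outer layer. The input of the last block contains $\hat{\boldsymbol p}^{(L-1)}$, which depends on the weights and cannot be treated as fixed data.

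*DeepSIC.* Take bias-free blocks that read $\boldsymbol y$ and $(\hat p_{k,1})_{k\ne i}$, with product of Frobenius norms at most $\bar\rho\ge1$. Substituting $\hat p_{k,1}=(1+q_k)/2$ and halving the logit difference shows that Theorem 1 applies with

$$
\beta=\bar\rho\sqrt{(K-1)/8},\qquad \rho=\bar\rho\sqrt K .
$$

Compared with [1], whose analysis omits the softmax, the factor $\sqrt L$ disappears and the base of the exponential is smaller. Sharing does not remove the degree factor $\sqrt{K-1}$ from that base. The block in our lower bound for $\mathcal F_{\rm D}$, which has biases, attains loop gain $\beta$ with weights of norm only $\beta/\sqrt{K-1}$ on $\boldsymbol q_{-i}$. GNNSIC avoids this factor because it averages its messages.

*Fixed widths.* If a detector has $p$ bounded weights, its outputs are $C^L$-Lipschitz in those weights. The usual covering argument, as in [8], [9], then gives complexity $O(\sqrt{pL/T})$. This is polynomial in $L$ for DeepSIC as well as for GNNSIC, and it shows that the linear growth in Theorem 3(a) is optimal. Sharing does help in this regime, since it reduces $p$.

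## V. Numerical Illustration

Table I evaluates $\mu_L(\beta,T^{-1/2})$ for $T=10^4$. It is a direct evaluation of (4), and no networks were trained.

**Table I. The lower bound of Theorem 1 for $T=10^4$.**

| Loop gain | $L=1$ | $L=5$ | $L\to\infty$ |
|---|---|---|---|
| $\beta=0.5$ | 0.010 | 0.019 | 0.020 |
| $\beta=1$ | 0.010 | 0.050 | 0.305 |
| $\beta=2$ | 0.010 | 0.298 | 0.958 |

Our results concern hypothesis classes and worst-case distributions. They do not say that gradient training finds the overfitting weights, and they do not contradict the sample efficiency reported for GNNSIC at $L=5$ in [1].

## VI. Conclusion

For BPSK and blocks of bounded depth and path weight, the worst-case width-independent complexity of deep soft interference cancellation follows the Curie–Weiss recursion in the loop gain, whether or not parameters are shared. A guarantee that holds at every depth and width requires a bound on the loop gain, and Theorem 2 gives the exact bound for each margin. Two questions remain open: the corresponding law for larger constellations, and the exact exponent on a Gaussian channel with a fixed number of antennas.

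## Appendix

We use two standard facts.

**(C) Contraction** [17, Lemma 5]. Let $\phi$ be $\lambda$-Lipschitz. For any set of pairs $(v,c)\in\mathbb R^T\times\mathbb R$,

$$
\mathbb E\sup[\langle\phi(v)\rangle_\xi-c]\le\mathbb E\sup[\lambda\langle v\rangle_\xi-c].
$$

**(M) Bounded differences** [18, Secs. 2.5, 3.2, 6.1]. Suppose that flipping $\xi_t$ changes each of $Y_1(\xi),\dots,Y_m(\xi)$ by at most $2a_t/T$, and let $v=\sum_ta_t^2/T^2$. Then $\operatorname{Var}Y_j\le v$ and

$$
\mathbb E\max_jY_j\le\max_j\mathbb EY_j+\sqrt{2v\log m}.
$$

### A. Proof of Lemma 2

Rescaling the last unit reduces the claim to $\rho=1$. Write $c(\Phi)=\sum_j\pi_j(\Phi)c_j(\omega)$, and define

$$
A_n(\xi)=\sup[\langle\Phi\rangle_\xi-c(\Phi)],\qquad B_n(\xi)=\sup[\langle\sigma(\Phi)\rangle_\xi-c(\Phi)].
$$

The suprema are over $\omega$ and over networks of depth at most $n$ with $\pi(\Phi)\le1$. Put $A_0=B_0=0$. By (C), $\mathbb EB_n\le\mathbb EA_n$. Let $Y_j(\xi)=\sup_\omega[\|\langle\boldsymbol z_j\rangle_\xi\|-c_j]$.

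Write a network of depth at most $n$ as $\Phi=\sum_j\langle\boldsymbol w_j,\boldsymbol z_j\rangle+\sum_vw_v\sigma(\Phi_v)$. Then

$$
\pi(\Phi)=\sum_j\|\boldsymbol w_j\|+\sum_v|w_v|\pi(\Phi_v),\qquad c(\Phi)=\sum_j\|\boldsymbol w_j\|c_j+\sum_v|w_v|c(\Phi_v).
$$

Units with $\pi(\Phi_v)=0$ vanish identically. For the others, $\Phi_v/\pi(\Phi_v)$ has depth at most $n-1$ and total path weight one. Since $\sigma$ is positively homogeneous,

$$
\langle\Phi\rangle_\xi-c(\Phi)\le\sum_j\|\boldsymbol w_j\|\,Y_j(\xi)+\sum_v|w_v|\pi(\Phi_v)\max\{B_{n-1}(\xi),B_{n-1}(-\xi)\}.
$$

The coefficients are nonnegative and sum to at most one. Hence

$$
A_n(\xi)\le\max\{0,\ Y_0(\xi),\dots,Y_4(\xi),\ B_{n-1}(\xi),\ B_{n-1}(-\xi)\}.
$$

By induction on depth, a network with $\pi(\Phi)\le1$ has absolute value at most $a_t$ on sample $t$. So (M) applies to these eight variables with $v\le2/T$. Since $\sqrt{4\log8}<3$,

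$$
\mathbb EA_n\le\max\{\alpha,\mathbb EA_{n-1}\}+3/\sqrt T.
$$

Induction gives $\mathbb EA_N\le\alpha+3N/\sqrt T$. ∎

### B. Proof of Lemma 3

We approximate $\tanh$ uniformly by a function with a smaller Lipschitz constant. Let $\lambda=1-\tanh^2a$ and $e=\tanh a-\lambda a\ge0$. Define

$$
\phi(u)=\begin{cases}\lambda u,&|u|\le a,\\ \tanh u-e\operatorname{sgn}u,&|u|>a.\end{cases}
$$

This function is continuous and $\lambda$-Lipschitz. The odd function $\tanh u-\lambda u$ increases on $[0,a]$ from $0$ to $e$, so $|\tanh u-\phi(u)|\le e$ for all $u$. By (C),

$$
\mathbb E\sup_V\langle\tanh v\rangle_\xi\le e+\lambda a=\tanh a .\qquad∎
$$

### C. Proof of Proposition 1

Concavity and monotonicity follow by induction, because $\tanh$ is concave and increasing on $[0,\infty)$. From $\tanh u\le u$ we get $\mu_L\le\tau\sum_{l<L}\beta^l$. Also $\mu_L\ge\mu_1\ge\tau/2$ for $\tau\le1$. This proves item 1 and all upper bounds except $(3\tau)^{1/3}$.

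Let $\beta=1$. Then $\mu_L+\mu_L^3/3\le\operatorname{artanh}\mu_L=\mu_{L-1}+\tau\le\mu_L+\tau$, so $\mu_L\le(3\tau)^{1/3}$. For the lower bound, suppose $\mu_L\le\tau^{1/3}/2$. Since $\operatorname{artanh}u\le u+u^3$ on $[0,\frac12]$, we have $\mu_l-\mu_{l-1}\ge\tau-\mu_l^3\ge7\tau/8$ for $l\le L$. Hence $\mu_L\ge7L\tau/8$.

For item 3, suppose $\mu_L<\gamma$, and put $\nu=\tanh(\beta\gamma)/\gamma>1$. By concavity, $\mu_l\ge\tanh(\beta\mu_{l-1})\ge\nu\mu_{l-1}$ for $l\le L$. Thus $\mu_l\le\gamma\nu^{l-L}$, and $\sum_{l<L}\mu_l^2\le\gamma^2/(\nu^2-1)$. Using $\tanh u\ge u/\sqrt{1+u^2}\ge ue^{-u^2/2}$ at each step,

$$
\mu_L\ge\mu_1\beta^{L-1}\exp\Big(-\frac{\beta^2}2\sum_{l<L}\mu_l^2\Big)\ge\frac{\beta^L\tau}{2\beta}\exp\Big(-\frac{\beta^2\gamma^2}{2(\nu^2-1)}\Big).\qquad∎
$$

### D. Proof of Theorem 1

*Upper bound.* Fix a normalized sample. Suppose $r\ge0$ satisfies $\mathbb E\sup\langle q_k^{(l-1)}\rangle_\xi\le r$ for every $k$, where the supremum is over all admissible blocks of the first $l-1$ iterations. We show that, for every $i$,

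$$
\mathbb E\sup\langle q_i^{(l)}\rangle_\xi\le\tanh(\beta r+\kappa/\sqrt T). \tag{5}
$$

Starting from $r=0$, induction then gives the first inequality. The second follows from concavity in $\tau$.

In both applications of Lemma 2 below, $a_t$ is the maximum of $1$ and the norm of the feature vector that the network reads. Thus $\sum_ta_t^2\le2T$.

*Step 1: features and soft symbols.* Give the constant and the feature vector cost zero. Each satisfies $\mathbb E\|\langle\boldsymbol z\rangle_\xi\|\le1/\sqrt T$, by Jensen's inequality.

Let $Z_k=\sup|\langle q_k^{(l-1)}\rangle_\xi|$. This is the maximum of the one-sided suprema at $\xi$ and $-\xi$. By (M), $\mathbb EZ_k\le r+\sqrt{2\log2/T}$ and $\operatorname{Var}Z_k\le1/T$. Hence $(\mathbb EZ_k^2)^{1/2}\le r+3/\sqrt T$, and

$$
\mathbb E\sup\frac{\|\langle\boldsymbol q_{-i}^{(l-1)}\rangle_\xi\|}{\sqrt{K-1}}\le\Big(\frac1{K-1}\sum_{k\ne i}\mathbb EZ_k^2\Big)^{1/2}\le r+\frac3{\sqrt T}.
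$$

Give each soft-symbol argument cost $r$. All the arguments considered so far then satisfy the hypothesis of Lemma 2 with $\alpha=3/\sqrt T$.

*Step 2: messages.* For each $k\ne i$, Lemma 2 followed by (C) gives

$$
\mathbb E\sup\big[\langle\tanh\Psi(\boldsymbol x_{ik},q_i^{(l-1)},q_k^{(l-1)})\rangle_\xi-r\,g(\Psi)\big]\le\frac{3\rho(N+1)}{\sqrt T},
$$

where the supremum now includes $\Psi$. The supremum of an average is at most the average of the suprema, so the same bound holds for $m_i^{(l)}$. Using (M) once more for the absolute value,

$$
\mathbb E\sup\big[|\langle m_i^{(l)}\rangle_\xi|-r\,g(\Psi)\big]\le\frac{3\rho(N+1)+2}{\sqrt T}\le\frac{8N\rho}{\sqrt T}.
$$

*Step 3: the update.* Apply Lemma 2 to $\Phi$, with $\omega$ consisting of the earlier blocks and $\Psi$. The five arguments have costs $0,0,r,r,r\,g(\Psi)$, and we may take $\alpha=8N\rho/\sqrt T$. By (3), $\sum_j\pi_j(\Phi)c_j$ is $r$ times the loop gain, which is at most $\beta r$ for an admissible block. Therefore

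$$
\mathbb E\sup\langle\Phi\rangle_\xi\le\beta r+\frac{\rho(8N\rho+3N)}{\sqrt T}\le\beta r+\frac\kappa{\sqrt T}.
$$

Lemma 3 gives (5).

*Lower bound.* Let $\boldsymbol y_1,\dots,\boldsymbol y_T$ be orthonormal, and set all other features to zero. Given $\xi$, put $\boldsymbol u=T^{-1/2}\sum_t\xi_t\boldsymbol y_t$, a unit vector. Take $\Psi=0$ and

$$
\Phi=\sigma\big(\beta q_i+\langle\boldsymbol u,\boldsymbol y\rangle+\beta+1\big)-(\beta+1). \tag{6}
$$

This block has loop gain $\beta$ and total path weight $3(\beta+1)$, and it defines a GNNSIC. On sample $t$ the argument of $\sigma$ is nonnegative, so $\Phi=\beta q_i+\xi_tT^{-1/2}$. Since $\tanh$ is odd,

$$
q_{i,t}^{(L)}=\xi_t\,\mu_L(\beta,T^{-1/2})\quad\text{for all }i,t. \tag{7}
$$

For $\mathcal F_{\rm D}$, replace $q_i$ in (6) by the mean of $\boldsymbol q_{-i}$. The weight vector on $\boldsymbol q_{-i}/\sqrt{K-1}$ has norm $\beta$. All users keep equal soft symbols, so (7) holds again. ∎

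### E. Proof of Theorem 2

*Upper bound.* We use the one-inclusion rule [19] in its version for partial functions [20]. If a class of partial $\{\pm1\}$-valued functions shatters no more than $n$ points, this rule has expected error at most $n/(T+1)$ under every distribution realized by a member of the class.

For user $i$, take the partial functions equal to $\operatorname{sgn}q_i^{(L)}$ where $|q_i^{(L)}|\ge\gamma$, on observations with feature norms at most one. Suppose they shatter $n\ge1$ points. These points form a normalized sample with complexity at least $\gamma$. Theorem 1 gives $\gamma\le\mu_L(\beta,\kappa/\sqrt n)$, so $\kappa/\sqrt n\ge\tau_L$ and $n\le\kappa^2D_L$. Apply the rule to each user separately.

*Lower bound.* Let $n=\lfloor D_L\rfloor\ge2$, so that $n^{-1/2}\ge\tau_L$. By (7), every labeling of $n$ orthonormal points, common to all users, is realized with margin at least $\gamma$.

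Following [21], give each of $n-1$ points probability $p=1/(2\max\{n,T\})$, give the last point the remaining probability, and draw the labeling uniformly. Each light point is absent from the sample with probability at least $1-pT\ge\frac12$. Any rule then errs on it with probability at least $\frac12$. The expected SER, averaged over labelings, is thus at least $(n-1)p/4$. Since $n-1\ge D_L/3$ and $n\le D_L$, this is at least $\frac1{24}\min\{1,D_L/T\}$.

*Behavior of $D_L$.* The sequence $\tau_L$ is nonincreasing. Suppose $\tau^*=\operatorname{artanh}\gamma-\beta\gamma\ge0$. For $\tau=\tau^*$, the point $\gamma$ is fixed by (4), so $\mu_L\le\gamma$ and $\tau_L\ge\tau^*$.

For $\tau>\tau^*$, the function $\tanh(\beta u+\tau)-u$ is concave on $[0,\gamma]$ and positive at both ends. It therefore has no zero there. The limit of $\mu_L$ is a fixed point and so exceeds $\gamma$, which gives $\tau_L<\tau$ for large $L$. Hence $\tau_L\to\tau^*$, proving items 1 and 2.

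If $\tau^*<0$, then $\gamma<\tanh(\beta\gamma)$, and item 3 of Proposition 1 gives $\tau_L\asymp\beta^{-L}$. ∎

### F. Proof of Theorem 3

Let $d=N_r$ and $\eta=\epsilon^2/2$, and put $\boldsymbol z_i=(\boldsymbol y+\boldsymbol h_i)/R$. Choose $R$ so large that the linear map $\boldsymbol x_i\mapsto\boldsymbol z_i$ has norm at most one and $P(\|\boldsymbol z_i\|>\frac12)\le\eta$ for every $i$. The vector $\boldsymbol z_i$ and each of its one-dimensional projections have bounded densities. Constants below may depend on the channel, $\epsilon$, $\beta$ and $\gamma$, but not on $L$ or $T$.

In each part we call some training pairs $(i,t)$ *good*, and construct a GNNSIC with $\Psi=0$ such that:

1. each pair fails to be good with probability at most $2\eta$;
2. every good pair is detected with margin greater than $\gamma$;
3. on a fresh sample, each $q_i^{(L)}$ is negative with probability at least $1-2\eta$.

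By Markov's inequality, the first two properties give $\mathrm{err}^\gamma_S\le\epsilon$ with probability at least $1-2\eta/\epsilon=1-\epsilon$. Since the symbols are uniform, the third gives $\mathrm{err}_P\ge\frac12-2\eta\ge\frac12-\epsilon$.

**Part (a).** We store a table of signs in the orbit of one parameter, in the spirit of digit extraction [12]. The only state is one soft symbol, so it must serve first as a clock and then as the memory. The input sets the time at which the state joins the stored orbit, and hence which entry appears at iteration $L$.

Because $1\le T\le cL$, a small $c$ lets us assume that $n=\lfloor L/2\rfloor$ is large. Put

$$
\Delta=n^{-3},\qquad b=n\Delta,\qquad \ell(q)=\operatorname{artanh}b+3(q-b),
$$

and let $b'<\frac12$ solve $\ell(b')=1$.

*The block.* For $\theta\in(b,b+\Delta/n]$, put $a=\ell(\theta)-\Delta$. Since $\operatorname{artanh}b-b\le b^3\le\Delta/n$,

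$$
b-\Delta\le a\le b-\Delta+4\Delta/n<b .
$$

Let $G$ be the piecewise linear function that is constant outside $[-\frac34,\frac34]$ and interpolates

$$
(-\tfrac34,0),\ (-\tfrac12,-2),\ (0,\Delta),\ (a,\ell(\theta)),\ (\theta,\ell(\theta)),\ (b',1),\ (\tfrac12,1),\ (\tfrac34,-1).
$$

Thus $G(q)=q+\Delta$ on $[0,a]$, $G$ is constant on $[a,\theta]$, and $G=\ell$ on $[\theta,b']$. For a scalar feature $u\in[0,n-2]$, define

$$
\Phi(u,q)=G(q)+\sigma(\Delta u-2q)-\sigma(\Delta u-2q-1).
$$

The last two terms form a gate. It equals $\Delta u$ at $q=0$, vanishes for $q\ge\Delta u/2$, and equals $1$ for $q\le-\frac12$.

The function $G$ is a linear combination of eight units $\sigma(q-\text{knot})$ with coefficients at most $13$ in absolute value. So $\Phi$ has ten hidden units and no output bias. Because $\hat p_{i,1}+\hat p_{i,2}=1$, the hidden biases can be absorbed into the weights on $\hat{\boldsymbol p}_i$.

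*The stored orbit.* Let $I_+=[\frac12,\frac34]$ and $I_-=-I_+$. Define $F=\tanh\ell$ on $[b,b']$, and $F=\tanh\Phi$ on $I_+\cup I_-$. This map depends on neither $u$ nor $\theta$, and it equals the detector's update on $[\theta,b']\cup I_+\cup I_-$.

On each of $I_\pm$, $\Phi$ runs from $1$ to $-1$. Since $\tanh1>\frac34$, the image of each interval under $F$ contains both. Given any signs $o_2,\dots,o_{n-1}$, taking preimages backward in time therefore yields $\omega\in I_+$ whose first $L$ iterates lie in $I_+\cup I_-$ and satisfy

$$
F^{L-n-j}(\omega)\in I_{o_j},\qquad 2\le j\le n-1 .
$$

These exponents are distinct and at least one.

On $[b,b']$, $F$ is an increasing bijection onto $[b,\tanh1]$, with $F(b)=b$ and $F'\ge3(1-\tanh^21)>\frac54$. Let $\theta$ be the $n$-th preimage of $\omega$ under this branch. Then $0<\theta-b\le(4/5)^n\le\Delta/n$ for large $n$, as required. Moreover, $F^l(\theta)\in[\theta,b']$ for $0\le l<n$, and $F^n(\theta)=\omega$.

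*The clock.* For $2\le j\le n-1$, let $C_j$ be the cell of those $u$ with $n-1+5/n\le u+j\le n$. Fix $u\in C_j$. We claim that

$$
\Delta(u+l)-lb^3\le q^{(l)}\le\Delta(u+l),\qquad1\le l\le j. \tag{8}
$$

For $l=1$ this follows from $q^{(1)}=\tanh(\Delta+\Delta u)$ and the bounds $v-b^3\le\tanh v\le v$ on $[0,b]$. If (8) holds for some $l<j$, then $\Delta u\le q^{(l)}\le b-\Delta\le a$. The gate is then off, so $q^{(l+1)}=\tanh(q^{(l)}+\Delta)$, and (8) follows for $l+1$.

Since $nb^3\le\Delta/n$, the case $l=j$ gives $q^{(j)}\in[b-\Delta+4\Delta/n,\ b]\subset[a,\theta]$. On this plateau the gate is off, and $q^{(j+1)}=F(\theta)$ exactly. Consequently

$$
q^{(L)}=F^{L-j}(\theta)=F^{L-n-j}(\omega)\in I_{o_j}.
$$

Every sign pattern on the cells is thus realized with margin at least $\frac12$.

*The sample.* Choose a unit vector $\boldsymbol v$ for which the numbers $\langle\boldsymbol v,\boldsymbol h_i\rangle$ are distinct, and let

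$$
u_i=(n-2)\big(\tfrac12+\langle\boldsymbol v,\boldsymbol z_i\rangle\big).
$$

Then $\Delta u_i$ is an affine function of $\boldsymbol x_i$ with weights at most one, and $u_i$ has density at most $C/n$. Each cell has length at most one, and the cells cover $[0,n-2]$ except for a set of length at most $5$.

Call $(i,t)$ good if $u_{i,t}$ lies in a cell that contains no other training value. For large $n$, different users in the same sample have values more than one apart. Different samples are independent. So a pair fails to be good with probability at most $\eta+C(5+KT)/n$, which is at most $2\eta$ when $c$ is small.

Set $o_j=s_{i,t}$ on the cell of each good pair, and $o_j=-1$ on all other cells. The second property holds by construction. A fresh $u_i$ fails to lie in a cell with sign $-1$ with probability at most $\eta+C(5+KT)/n\le2\eta$, which is the third property.

**Part (b).** We use the following form of the embedding theorem of Mao, Siegel and Xu [22, Thm. 1]. If $f$ is a continuous function in the Sobolev space $H^{(d+3)/2}(\mathbb R^d)$, then on the unit ball $f$ is a uniform limit of finite sums

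$$
\sum_ja_j\sigma(\langle\boldsymbol v_j,\boldsymbol z\rangle+b_j),\qquad\|\boldsymbol v_j\|=1,\quad|b_j|\le1,\quad\sum_j|a_j|\le C_d\|f\|_{H^{(d+3)/2}}.
$$

Let $n=KT$ and $r=c_0n^{-1/d}$. Choose $c_0<\frac12$ so small that $2c_0<\min_{i\ne k}\|\boldsymbol h_i-\boldsymbol h_k\|/R$, and so that each $\boldsymbol z_i$ falls in any given ball of radius $2r$ with probability at most $\eta/n$.

Call $(i,t)$ good if $\|\boldsymbol z_{i,t}\|\le\frac12$ and no other training point lies within distance $2r$ of it. The first property follows from independence across samples and a union bound.

Fix a smooth function $\varphi$ supported in the unit ball with $\varphi(0)=1$, and let

$$
f(\boldsymbol z)=\sum_{(i,t)\text{ good},\ s_{i,t}=+1}\varphi\big((\boldsymbol z-\boldsymbol z_{i,t})/r\big).
$$

The supports are disjoint, so $\|f\|_{L^2}^2\le Cnr^d$ and $\|f\|^2_{H^{d+3}}\le Cnr^{d-2(d+3)}$. By the Cauchy–Schwarz inequality in the Fourier domain,

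$$
\|f\|^2_{H^{(d+3)/2}}\le\|f\|_{L^2}\|f\|_{H^{d+3}}\le Cnr^{-3}.
$$

Hence some network $\tilde f$ with one hidden layer and total path weight $V\le Cn^{(d+3)/(2d)}$ is within $\frac14$ of $f$ on the unit ball. Put

$$
\psi=\frac{\tilde f-\frac12}{V+1},\qquad\Phi=\sigma(\beta q_i+\beta)-\beta+\psi(\boldsymbol z_i).
$$

This block has loop gain $\beta$ and total path weight at most $3\beta+1$. Since $\Phi=\beta q_i+\psi(\boldsymbol z_i)$,

$$
q_i^{(L)}=\operatorname{sgn}\psi(\boldsymbol z_i)\cdot\mu_L\big(\beta,|\psi(\boldsymbol z_i)|\big).
$$

At a good pair, $s_{i,t}\psi(\boldsymbol z_{i,t})\ge1/(4V+4)$. Choose $\gamma'>\gamma$ with $\gamma'<\tanh(\beta\gamma')$. By Proposition 1, the margin is at least $\gamma'$ whenever $V+1\le c'\beta^L$, for a suitable $c'>0$. This holds if $T\le c\beta^{2Ld/(d+3)}$ with $c$ small, which gives the second property.

Finally, $\psi<0$ at every point of the unit ball outside the supports of the bumps. A fresh $\boldsymbol z_i$ misses this set with probability at most $2\eta$, which is the third property. ∎
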